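# Performance Bounds on Worst-Case Binary Testing in Terms of VC Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** An unknown object, one of $M$ possibilities, is to be identified or classified by noiseless binary tests of unit cost, whose outcomes are listed in a table. Let $D$ be the least number of tests that suffices in the worst case. Known efficient methods come within a factor $O(\log M)$ of $D$, and for unrestricted tables this is best possible unless P = NP. We show that for a table of VC dimension $d$ the factor can be replaced by $O(d\log 2D)$, whatever the number of objects and tests. Our algorithm is randomized and runs in expected polynomial time. It always returns a correct deterministic procedure, and meets the bound with probability at least $1/2$. More precisely, it achieves $O(dR\log 2R)$ tests in the worst case, where $R\le D$ is the number needed by the best *randomized* procedure that may err with probability $1/3$. Hence $D=O(dR\log 2R)$. This extends the $\varepsilon$-net theorem to adaptive testing, and is tight up to a constant factor when $R$ is large compared with $d$.

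## Introduction

A diagnostic key or a fault-location routine is often judged by the longest sequence of tests it can require. The usual way to build one is the *splitting algorithm*, which always applies the test that divides the remaining possibilities most evenly. Garey and Graham [8] studied its expected cost for $M$ equally likely objects. Their upper bound assumes an optimal procedure that never uses more than $c\log_2M$ tests. Their lower bound is a problem in which $O(\log M)$ tests always suffice, while the splitting algorithm needs $\Omega(\log^2M/\log\log M)$ even on average.

The tests in that example come from just two hierarchies, and so have VC dimension at most 2. The example therefore leaves a question open. When the tests are this simple and a short procedure exists, can a nearly as short one be found efficiently?

For the hitting set problem, which is a nonadaptive special case, the answer is known. The $\varepsilon$-net theorem [9, 10] bounds the advantage of random over deterministic choice, and it leads to a better approximation than the greedy one in small dimension [4, 7]. We prove the corresponding statements for adaptive procedures, with the same bounds. In particular, for the example of [8] our algorithm finds a procedure that uses $O(\log M\log\log M)$ tests on every object. To our knowledge, the only guarantees previously available in terms of dimension were those obtained by bounding $\log M$ by $O(d\log N)$, where $N$ is the number of tests.

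The algorithm solves a linear program whose constraints involve three objects at a time. It then selects each test at random from among those separating two remaining objects. Several ingredients have precedents.

- Constraints on pairs of objects are familiar from the classical adversary bound [1].
- Testing where two candidates disagree is the idea of query by committee [16].
- Choosing a random element of a set not yet hit goes back to Pitt [14].
- Angluin and Dohrn [2] use a symmetric game of the kind that selects our candidates.

The three-object program and the analysis of the selection rule in Lemma 4 appear to be new.

## Notation and Definitions

A *binary testing problem* consists of the following:

(a) A set $\Theta$ of $M$ *objects*, partitioned into at least two *classes*. If each class is a single object, we speak of an *identification problem*.

(b) A list $\mathcal T$ of $N$ subsets of $\Theta$, called *tests*. Applying $T$ has cost 1 and reveals whether the unknown object lies in $T$. A test *separates* two objects if it contains exactly one of them. Any two objects in different classes are assumed to be separated by some test.

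A *procedure* is a binary tree with a test at each internal node and a class at each leaf. Each object determines a path from the root to a leaf. The procedure is *correct* if every object reaches a leaf bearing its class. Its *height* is the largest number of tests on a path from the root to a leaf. We write $D$ for the least height of a correct procedure.

A *randomized procedure* of height $h$ is a probability distribution on procedures of height at most $h$. We write $R$ for the least height of a randomized procedure that gives each object its class with probability at least $2/3$. Thus $1\le R\le D<M$.

The *dimension* $d$ is the largest number of tests on which the objects produce all $2^d$ patterns of answers. This is the VC dimension of the table, and $1\le d\le\log_2M$. Deleting objects or tests cannot increase it.

*Example 1.* In the problem of [8], the objects are binary strings. Each test specifies either a prefix or a suffix. Two tests of the same kind are nested or disjoint, so they cannot produce all four patterns. Hence $d\le2$.

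*Example 2.* Suppose the objects are points of $\mathbb R^k$ and the tests are any given half-spaces, such as thresholds on $k$ numerical attributes. Then $d\le k$.

*Example 3.* Let $\mathcal F$ be a family of nonempty subsets of a finite set $X$. Take the members of $\mathcal F$ as one class and the empty set as the other. For each $p\in X$, provide a test asking whether the object contains $p$. Then $D$ is the least size of a *hitting set*, a set meeting every member of $\mathcal F$. If every member has at least $|X|/r$ points, where $r$ is an integer, then testing $2r$ random points shows that $R\le2r$.

## Known Results for Unrestricted Test Sets

**Theorem** (Arkin et al. [3], Moshkov [13] for identification; see [6] for arbitrary classes). A correct procedure of height $O(D\log M)$ can be constructed in polynomial time.

Laber and Nogueira [11] showed that no ratio $o(\log M)$ is possible unless P = NP. Bshouty and Makhoul [5] gave bounds in terms of the extended teaching dimension, and Szyfelbein [17] has recently given a simple method that is logarithmic for both height and expected cost. For expected cost alone see [12, 18]. Taking the majority of $O(\log M)$ runs of a randomized procedure gives the standard inequality $D=O(R\log M)$.

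Better bounds are known for Example 3 when $\mathcal F$ has VC dimension $k$. If every member has at least $|X|/r$ points, $r\ge2$, there is a hitting set of size $O(kr\log r)$ [9, 10]. Moreover, the smallest hitting set can be approximated within a factor $O(k\log kD)$ [4], or $O(k\log 2D)$ by linear programming [7].

We shall use the following standard facts.

(F1) (Sauer [15].) If the dimension is at most $d$ and $L\ge d$, the objects produce at most $(eL/d)^d$ patterns on any set of at most $L$ tests.

(F2) (Vapnik and Chervonenkis [19].) Let $\mathcal F$ have VC dimension at most $k$. Draw $m\ge\max(k,2/\varepsilon^2)$ points independently and uniformly from $X$. The probability that the sample frequency of some member differs from its density by more than $\varepsilon$ is at most $4(2em/k)^ke^{-\varepsilon^2m/8}$.

(F3) (Komlós, Pach and Woeginger [10].) There is a constant $c>0$ with the following property. For each $k\ge2$ and all sufficiently large $r$, some finite family $\mathcal F$ of VC dimension at most $k$, with all members of size at least $|X|/r$, has no hitting set of size less than $ckr\ln r$.

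(F4) (Chernoff.) Let $W$ be a sum of independent 0–1 variables with $\mathbf EW\le\mu$, and let $0<a\le\mu$. Then
$$\Pr[W\ge\mu+a]\le e^{-a^2/(3\mu)},\qquad \Pr[W\le \mathbf EW-a]\le e^{-a^2/(2\mu)}.$$

**A Lower Bound.** We first show how far apart $D$ and $R$ can be. By Example 3, (F3) already gives a gap for problems with two classes. The same gap occurs for identification.

**Theorem 1.** There are constants $c,C>0$ such that, for each $k\ge2$ and every sufficiently large integer $r$, some identification problem has
$$d\le Ck,\qquad R\le5r,\qquad D\ge ckr\ln r.$$

*Proof.* Take $\mathcal F$ from (F3). By (F2), for large $r$ there is a list $X'$ of $r^3$ points of which every member of $\mathcal F$ contains at least a fraction $1/(2r)$. Let $\theta_1,\dots,\theta_{M-1}$ be the distinct intersections of members of $\mathcal F$ with $X'$. These, together with one further object $\theta_0$, are our objects. By (F1), $M\le2^r$ for large $r$. The tests are
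$$T_{p,j}=\{\theta_i:\ 1\le i\le j,\ p\in\theta_i\},\qquad p\in X',\quad 1\le j<M.$$
They separate all pairs of objects.

Consider any $m\ge k$ tests. The answers of $\theta_i$, $i\ge1$, are determined by which of their $m$ points it contains and by the position of $i$ among their $m$ thresholds. So there are at most $(m+1)(em/k)^k+1$ patterns. This is less than $2^m$ once $m$ exceeds a constant multiple of $k$. Hence $d\le Ck$.

For the randomized procedure, apply $T_{p,M-1}$ at $4r$ random points $p$ of $X'$. If all answers are negative, output $\theta_0$. Otherwise take a point $p$ with a positive answer, and find the index of the object by binary search with the tests $T_{p,j}$. The error probability is at most $(1-1/(2r))^{4r}<1/3$, and the height is at most $5r$.

In a correct procedure, all answers on the path of $\theta_0$ are negative. Every other object must therefore lie in some test on this path. The points of these tests form a hitting set for $\mathcal F$, so $D\ge ckr\ln r$. ∎

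**An Upper Bound.** Our main result shows that no larger gap is possible, and that the bound can be attained efficiently.

**Theorem 2.** There are an absolute constant $C$ and a randomized algorithm with the following properties. Given any binary testing problem, the algorithm runs in expected time polynomial in $M$ and $N$, and returns a correct procedure. With probability at least $1/2$, this procedure has height at most
$$C\,d\,R\ln 2R.$$
In particular, $D\le CdR\ln2R$, and the algorithm approximates $D$ within a factor $Cd\ln2D$.

The algorithm need not be told $d$ or $R$. Running it $j$ times and keeping the lowest procedure reduces the failure probability to $2^{-j}$.

The proof depends on four lemmas. The first three concern the following relaxation. A *fractional procedure* of height $h\ge1$ and slack $\eta\ge0$ consists of nonnegative numbers

- $u(T)$ for each test $T$;
- $y(x,T)\le u(T)$ for each object $x$ and test $T$;
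- $f(x,z,T)$ for objects $x,z$ in different classes, equal to 0 unless $T$ separates $x$ and $z$.

These must satisfy, for all $x$ and $z$,
$$\sum_Tu(T)\le(1+\eta)2^h,\qquad \sum_Ty(x,T)\le(1+\eta)h,\qquad \sum_Tf(x,z,T)\le1+\eta.\tag{1}$$
Put
$$w(x,z;x')=\sum_T\min\{f(x,z,T),\,y(x',T)\}.$$
Whenever neither $x$ nor $x'$ is in the class of $z$, we also require
$$w(x,z;x')+w(x',z;x)\ge\tfrac13-\eta.\tag{2}$$
The case $x=x'$ is included. With an extra variable for each minimum, these conditions form a linear program with $O(M^3N)$ variables and constraints.

**Lemma 1.** For every $h\ge R$ there is a fractional procedure of height $h$ and slack 0.

*Proof.* Draw a tree from a randomized procedure that attains $R$. Let

- $u(T)$ be the probability that $T$ occurs in the tree;
- $y(x,T)$ be the probability that $T$ occurs on the path of $x$;
- $f(x,z,T)$ be the probability that the paths of $x$ and $z$ diverge at a node bearing $T$.

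Then (1) holds. Also, $w(x,z;x')$ is at least the probability that the paths of $x$ and $z$ diverge at a node on the path of $x'$.

With probability at least $1/3$, the tree classifies both $x$ and $z$ correctly, and then their paths diverge. In that event, consider the first node at which $x$ or $x'$ leaves the path of $z$. It lies on all three paths. So at least one of the two events corresponding to the terms of (2) occurs. This gives (2). ∎

**Lemma 2.** Suppose we are given a fractional procedure of height $h$ and slack $\eta$. Let $\varepsilon>0$ satisfy $\eta+\varepsilon\le1/6$, and let $b\ge10\varepsilon^{-2}\ln(4M^3)$ be an integer. In expected polynomial time we can find a fractional procedure of height $h$ and slack $\eta+\varepsilon$ whose values are all multiples of $1/b$.

*Proof.* For each test $T$, independently choose $\xi_T$ uniformly from $[0,1)$. Replace each value $v$ associated with $T$ by $\lfloor bv+\xi_T\rfloor/b$. This map is monotone and fixes 0. It therefore preserves the inequalities $y\le u$ and the zeros of $f$, and it commutes with taking minima.

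Take any sum in (1), or any $w(x,z;x')$. After rounding, $b$ times this quantity is a sum of independent 0–1 variables, some of them constant. Its expectation is $b$ times the original value.

A bound in (1) has the form $(1+\eta)\beta$ with $\beta\ge1$. By (F4), the rounded sum exceeds it by $\varepsilon\beta$ with probability at most $e^{-\varepsilon^2b/10}$. Each $w$ is originally at most $7/6$. By (F4), it drops by $\varepsilon/2$ with probability at most
$$e^{-3\varepsilon^2b/28}\le e^{-\varepsilon^2b/10}.$$
There are at most $1+M+M^2+M^3\le2M^3$ such events. Hence none occurs with probability at least $1/2$. We check the result and repeat until it is valid. ∎

The next lemma removes the dependence on $M$.

**Lemma 3.** Suppose the dimension is at most $d$, and we are given a fractional procedure of height $h\ge2$ and slack 0. In expected polynomial time we can delete objects and tests so that:

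(i) at most $2^{64dh}$ objects remain;

(ii) the reduced problem has a known fractional procedure of height $h$ and slack $1/12$;

(iii) every correct procedure for the reduced problem is correct for the original one.

*Proof.* Let $\lambda$ be the least integer with $M\le2^{\lambda d}$, where $M$ is the current number of objects. While $\lambda>64h$, perform the following round.

Apply Lemma 2 with $\varepsilon=1/\lambda$ and $b=40\lambda^3d$. This value of $b$ is large enough, since $\ln(4M^3)\le4\lambda d$. Delete the tests with $u(T)=0$. Then keep just one object for each pattern of answers to the remaining tests.

The deleted tests contribute nothing to any $w$, so the restricted values still form a fractional procedure. Suppose $x$ and $z$ are in different classes. By (2) with $x'=x$, some test separating them has $y(x,T)>0$, and this test is not deleted. Thus each deleted object has the same class as the retained object with its pattern. This proves (iii).

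Each remaining test has $u(T)\ge1/b$, so by (1) there are at most $2^{h+1}b$ of them. By (F1), at most $(80e\lambda^32^h)^d$ objects remain. The new value of $\lambda$ is therefore at most
$$9+3\log_2\lambda+h\le\lambda/2.$$
So the process ends, giving (i). Since $\lambda$ at least halves in each round and exceeds 128 whenever a round is performed, the values of $\varepsilon$ sum to less than $1/64$. This justifies each use of Lemma 2 and gives (ii). ∎

The last lemma concerns a process that repeatedly draws an element from a set it has not yet hit. We need a bound that fails only with exponentially small probability, because it must hold for all objects at once.

**Lemma 4.** Let $Y$ be a set with $|Y|\le2bh$, and let $\mathcal Q$ be a family of subsets of $Y$. Consider a random process with at most $n$ steps, in which step $t$ has two parts:

1. Sets $Q_t\in\mathcal Q$ and $G_t\subseteq Q_t$ are chosen, in any way depending on the past and on fresh randomness. They satisfy $|G_t|\le2b$, and $Q_t$ contains none of $s_1,\dots,s_{t-1}$.
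2. An element $s_t$ is drawn, possibly from outside $Y$. Given all preceding choices, each member of $G_t$ is drawn with probability at least $1/(2b)$.

Put $A=\sum_t|G_t|/(2b)$, and let $\gamma\ge\max\{1,\ln(2n|\mathcal Q|)\}$. Then, for $0<\delta<1$, with probability at least $1-\delta$,
$$A\le2\ln(2/\delta)+\sqrt{5hn\gamma}.$$

*Proof.* We keep chips on the elements of $Y$, starting with none. At step $t$, if $Q_t$ carries at least $4b\gamma$ chips in all, we remove every chip from $Q_t$ and call the step a *sweep*. In either case we then put one new chip on each element of $G_t$. Altogether $2bA$ chips are placed. Let $2bH$ be the number removed.

*The chips that remain.* Let $\Phi$ be the sum over $Y$ of the square of the number of chips on each element. Removing chips does not increase $\Phi$. When new chips are placed, $G_t$ carries fewer than $4b\gamma$ chips. So each step increases $\Phi$ by at most
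$$8b\gamma+2b\le10b\gamma.$$
At the end, the Cauchy–Schwarz inequality gives
$$\bigl(2b(A-H)\bigr)^2\le|Y|\,\Phi\le2bh\cdot10bn\gamma.$$
Hence
$$A\le H+\sqrt{5hn\gamma}.\tag{3}$$

*The chips that are removed.* Fix a list $\sigma=((t_1,P_1),\dots,(t_m,P_m))$, where $m\ge0$, $1\le t_1<\dots<t_m\le n$, and $P_j\in\mathcal Q$. Define
$$B_t=\bigcup_{j:\,t_j>t}P_j,\qquad Z_\sigma=\prod_t\mathbf 1[s_t\notin B_t]\,\exp\!\left(\frac{|G_t\cap B_t|}{2b}\right),$$
where the product is over the steps that occur.

The sets $B_t$ are not random. Condition on everything before $s_t$ is drawn, and put $a=|G_t\cap B_t|/(2b)$. The factor for step $t$ then has expectation at most $(1-a)e^a\le1$. So $\mathbf EZ_\sigma\le1$.

There are at most $(n|\mathcal Q|)^m$ lists of length $m$. Therefore the sum over all lists,
$$Z=\sum_\sigma e^{-\gamma|\sigma|}Z_\sigma,$$
satisfies $\mathbf EZ\le\sum_{m\ge0}2^{-m}=2$.

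Now let $\sigma$ be the list of pairs $(t,Q_t)$ at which sweeps actually occur, and let $m$ be its length. No $Q_t$ contains an element drawn earlier, so all the indicators in $Z_\sigma$ equal 1. A chip placed at step $t$ is eventually removed exactly when its element lies in $B_t$. Hence $Z_\sigma=e^H$.

Each sweep removes at least $4b\gamma$ chips, so $H\ge2\gamma m$. It follows that
$$Z\ge e^{H-\gamma m}\ge e^{H/2}.$$
By Markov's inequality, $H\le2\ln(2/\delta)$ with probability at least $1-\delta$. Together with (3), this proves the lemma. ∎

*Proof of Theorem 2.* Suppose for now that $d$ is known. By linear programming, find a fractional procedure of slack 0 whose height $h$ is the least possible integer not smaller than 2. By Lemma 1, $h\le\max(R,2)\le M$.

Apply Lemma 3. From now on we work in the reduced problem, so that $M\le2^{64dh}$. Apply Lemma 2 once more, with $\varepsilon=1/12$ and $b=C_1dh$, where $C_1=4\cdot10^5$. The slack is now $1/6$.

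Call a pair $(T,i)$, with $i$ a positive integer, a *copy* of the test $T$. Define sets of copies
$$Y_x=\{(T,i):i\le b\,y(x,T)\},\qquad F_{xz}=\{(T,i):i\le b\,f(x,z,T)\}.$$
Every member of $F_{xz}$ is a copy of a test separating $x$ and $z$. Conditions (1) and (2) give
$$|Y_x|\le2bh,\qquad|F_{xz}|\le2b,\qquad|F_{xz}\cap Y_{x'}|+|F_{x'z}\cap Y_x|\ge b/6.\tag{4}$$
In particular, no $F_{xz}$ is empty.

*Selecting a test.* Let $S$ be the set of objects consistent with the answers so far. If $S$ lies in one class, stop and output that class. Otherwise, for $z\in S$, let $S_z$ be the nonempty set of members of $S$ outside the class of $z$.

By (4), every probability distribution $\mu$ on $S_z$ satisfies
$$\sum_{x,x'}\mu(x)\mu(x')\,|F_{xz}\cap Y_{x'}|\ge b/12.$$
By the minimax theorem, there is a distribution $q_z$ on $S_z$ such that
$$\sum_xq_z(x)\,|F_{xz}\cap Y_{x'}|\ge b/12\qquad\text{for every }x'\in S_z.\tag{5}$$
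It can be found by linear programming. The next test is chosen as follows.

1. Fix two members of $S$ in different classes, and let $z$ be one of them, each with probability $1/2$.
2. Draw $x$ from $q_z$.
3. Draw a copy uniformly from $F_{xz}$, and apply its test.

We build the entire tree by this rule, using fresh random choices at each node. Each selected test separates two members of $S$. So the tree is correct and has fewer than $M$ internal nodes, and it is built in expected polynomial time.

*The path of one object.* Fix an object $\theta$, and put $Y=Y_\theta$. Let
$$n=\lceil C_2\,dh\ln h\rceil,$$
where $C_2$ is a large constant to be chosen. Follow the path of $\theta$ for at most $n$ steps.

Let $z_t$, $x_t$ and $s_t$ be the two objects and the copy drawn at step $t$. Let $Q_t$ consist of the members of $Y$ whose tests separate $x_t$ and $z_t$, and put $G_t=F_{x_tz_t}\cap Y$. Then $G_t\subseteq Q_t$.

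Since $x_t$ and $z_t$ agree on all earlier tests, $Q_t$ contains no earlier $s_i$. By (4), each member of $G_t$ is drawn with probability at least $1/(2b)$.

The set $Q_t$ is determined by the patterns of $x_t$ and $z_t$ on the tests that have a copy in $Y$. There are at most $2bh=2C_1dh^2$ such tests. By (F1), $Q_t$ belongs to a fixed family $\mathcal Q$ with
$$|\mathcal Q|\le(2eC_1h^2)^{2d}.$$
So Lemma 4 applies with $\gamma=\ln(2n)+2d\ln(2eC_1h^2)$ and $\delta=1/(4M)$. Except with probability $1/(4M)$,
$$A\le2\ln(8M)+\sqrt{5hn\gamma}.\tag{6}$$

We next show that a long path makes $A$ large. Put $a_t=|G_t|/(2b)$, which lies in $[0,1]$. At each step, $\theta\in S_z$ for at least one of the two choices of $z$. By (5), the conditional expectation of $a_t$, given the preceding steps, is therefore at least $1/48$.

Since $e^{-a}\le1-(1-e^{-1})a$ on $[0,1]$, the conditional expectation of $e^{-a_t}$ is at most $e^{-1/80}$. Hence
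$$\mathbf E\bigl[\mathbf 1[\text{all }n\text{ steps occur}]\;e^{-A}\bigr]\le e^{-n/80}.$$
By Markov's inequality, except with probability $1/(4M)$, either fewer than $n$ steps occur or
$$A\ge n/80-\ln(4M).\tag{7}$$

If both (6) and (7) hold, then
$$\frac1{80}\le\frac{3\ln(8M)}n+\sqrt{\frac{5h\gamma}n}.\tag{8}$$
Now $\ln(8M)=O(dh)$. Also $n\le2C_2dh^2$, so that $\gamma=O(d\ln h+\ln C_2)$. The implied constants are absolute. The right side of (8) is thus
$$O\!\left(\frac1{C_2}+\sqrt{\frac{\ln C_2}{C_2}}\right),$$
and we fix $C_2$ so large that (8) is false. The path of $\theta$ then has $n$ or more tests with probability at most $1/(2M)$.

*All objects.* Summing over $\theta$, we see that with probability at least $1/2$ the tree has height less than $n$. Since $h\le\max(R,2)$, we have $n=O(dR\ln2R)$. By Lemma 3, the tree is correct for the original problem.

Finally, if $d$ is not known, run the construction for every value from 1 to $\lfloor\log_2M\rfloor$, with $M$ the original number of objects, and return the lowest tree. Abandon a value if $\lambda$ fails to halve in some round of Lemma 3. Every run that is not abandoned yields a correct procedure. The run with the true dimension is never abandoned, and it satisfies the bound just proved. ∎

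## Concluding Remarks

Theorems 1 and 2 show that the largest possible value of $D/R$ is of order $d\log R$, when $R$ is large compared with $d$. Applied to Example 3, Theorem 2 recovers the $\varepsilon$-net theorem and the approximation ratio for hitting sets, up to constant factors. A better ratio in Theorem 2 would therefore improve that ratio too. Applied to Example 2, it approximates the minimum height of a decision tree on $k$ numerical attributes within $O(k\log2D)$, however many data points there are.

Under the hypothesis of Garey and Graham that $c\log_2M$ tests always suffice, Theorem 2 yields a procedure using
$$O\bigl(cd\log M\,\log(c\log M)\bigr)$$
tests on every object. For fixed $c$ and $d$, this is within $O(\log\log M)$ of the information bound $\log_2M$. Their example shows that the splitting algorithm can be off by $\Omega(\log M/\log\log M)$ under the same conditions.

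The new bound improves on the old only when $d\log D$ is small compared with $\log M$. Our constants are large, and the linear program is much more expensive than splitting.

Several questions remain. Can the construction be made deterministic? For half-planes, where hitting sets can be approximated within a constant, is the same true of the height? What is the corresponding bound for unequal test costs, or for overlapping classes?
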